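# The cost of the reference system in quantum channel discrimination against jammers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the size of the tester's reference system limits the discrimination of two finite-dimensional quantum channels with a jammer, in the parallel model of Fang and Cao. Let the reference have dimension $K$, let the number of channel uses be unrestricted, and fix a type-I error $\epsilon\in(0,1/2)$. The optimal type-II error then has one of four behaviours: it equals $1-\epsilon$, it is $\Theta(1/K)$, it is $\Theta(1/K^2)$, or it vanishes for all large $K$. The two middle cases are separated by whether the channels that the jammer can forge have zero or positive compound quantum capacity. Hence, at sufficiently small reference rates $r>0$, the Stein exponent is exactly $0$, exactly $r$, exactly $2r$, or bounded away from zero. We also characterize the pairs that can be distinguished with no reference, in terms of the tensor powers of a single bilinear map. For qubit inputs this criterion reduces to semidefinite feasibility problems.

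## 1 Introduction

To test a quantum device, one chooses inputs, collects outputs, and decides which of two channels connects them. The optimal asymmetric error exponent is known when the tester controls the input [2] and when an adversary does [3]. Fang and Cao [1] joined these settings by giving the channel two inputs, one for the tester and one for a jammer. They identified the exponent under parallel strategies with a regularized minimax channel divergence. Later work varied the input structure and the players' information [4], and proved the strong converse without a jammer [5].

The tester in [1] keeps a reference system of unlimited size. This system is the only link between preparation and measurement that the jammer cannot touch. It therefore carries both the tester's entanglement and any secret key. We ask how much of it is needed.

For communication over jammed channels very little is needed: logarithmically many shared random bits achieve the random-coding capacities [6]. For discrimination, we know only of results on the two endpoints of the classical problem. Modak et al. [8] found the exponent with unlimited shared randomness. With none, the exponent is positive exactly when the two convex sets of channels are disjoint and not *trans-symmetrizable* [8, 9]. This condition descends from symmetrizability in coding [10], whose quantum version for classical jammers in [11] is a separate condition at every block length.

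We now formulate the problem. Let $\mathcal N,\mathcal M\in\mathrm{CPTP}(AE:B)$, where the tester controls $A$ and the jammer controls $E$. A *strategy* of length $n$ consists of a state $\rho_{RA^n}$ and an effect $0\le\Lambda\le I$ on $RB^n$, whose occurrence means accepting $\mathcal N$. Its type-I and type-II errors are

$$\alpha=\max_{\sigma_{E^n}}\operatorname{tr}\big[(I-\Lambda)\,\mathcal N^{\otimes n}(\rho\otimes\sigma)\big],\qquad \beta=\max_{\omega_{E^n}}\operatorname{tr}\big[\Lambda\,\mathcal M^{\otimes n}(\rho\otimes\omega)\big].\tag{1}$$

Thus the jammer knows the strategy and the hypothesis, and may entangle its inputs. The state $\rho$ may be mixed, so private randomness is free, but any record of it that bypasses the channel counts towards $R$. Define

$$\beta_\epsilon(n,K)=\min\{\beta:\ \alpha\le\epsilon,\ \dim R\le K\},\qquad \beta_\epsilon(K)=\inf_n\beta_\epsilon(n,K).\tag{2}$$

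We want to know how $\beta_\epsilon(K)$ depends on $K$, and how fast $\beta_\epsilon(n,2^{nr})$ decays at reference rate $r$.

Two notions govern the answer. The pair is *overlapping* if the jammer can induce the same channel $A\to B$ under both hypotheses. A channel $\mathcal C$ induced under $\mathcal N$ is *forgeable* if, under $\mathcal M$, the jammer can make the device ignore the tester and output any prescribed state $\mathcal C^{\otimes k}(\rho)$. Let $\mathfrak F$ be the set of forgeable channels and $Q(\mathfrak F)$ its compound quantum capacity. Our main result (Theorems 18 and 19) is the following classification, valid in finite dimensions for parallel strategies and every fixed $\epsilon\in(0,1/2)$.

| Pair of channels | $\beta_\epsilon(K)$ | Exponent at small $r>0$ |
|---|---|---|
| overlapping | $1-\epsilon$ | $0$ |
| not overlapping, $\mathfrak F\neq\emptyset$, $Q(\mathfrak F)=0$ | $\Theta(1/K)$ | $r$ |
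| not overlapping, $\mathfrak F\neq\emptyset$, $Q(\mathfrak F)>0$ | $\Theta(1/K^2)$ | $2r$ |
| not overlapping, $\mathfrak F=\emptyset$ | $0$ for large $K$ | at least a constant $c>0$ |

No other power of $K$ occurs, however close the two channels are. In the middle rows a positive exponent requires linearly many reference qubits, in contrast with coding. These rows are specific to the two-input model of [1]: they are empty if either $A$ or $E$ is trivial.

Towards this result, we first settle the case $K=1$. A jammer that defeats every reference-free tester can do so with a response that is linear in the tester's state (Lemma 9) and is the tensor power of a single map (Lemma 10). This gives the quantum form of the criterion in [8, 9] (Theorem 11). For the lower bounds, we convert any test that beats $1/K$ by a large constant factor into a quantum code (Lemma 14). For the upper bounds, we mask the reference with a privately chosen seed, so that the jammer gains little either by relaying the seed or by altering it (Lemma 16).

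Section 2 collects notation and known facts. Section 3 studies the jammer's attacks and discrimination without a reference. Section 4 proves the classification, and Section 5 discusses what remains open. Appendix A gives a regularized formula at every reference rate.

## 2 Preliminaries

We use the following conventions.

- All systems are finite-dimensional, $d=\dim E$, and $\log$ is binary. We write $\mathscr L(A)$, $\mathscr H(A)$ and $\mathscr D(A)$ for the linear, Hermitian and density operators on $A$.
- For $\sigma\in\mathscr D(E^k)$, put $\mathcal N_\sigma=\mathcal N^{\otimes k}(\cdot\otimes\sigma)$. These channels form a compact convex set $\mathfrak N_k$. We define $\mathcal M_\omega$ and $\mathfrak M_k$ in the same way.
- A *replacer* is a channel $x\mapsto\operatorname{tr}(x)\,\tau$.
- For a fixed input and measurement, each outcome has probability $\operatorname{tr}[G\omega]$, where $\omega$ is the jammer's state and $0\le G\le I$. We call $G$ the *jammer effect* of the outcome. Product inputs and separate measurements on disjoint blocks give tensor products of jammer effects.

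**Definition 1.** For a nonempty compact set $\mathfrak U$ of channels $A\to B$, let
$$Q(\mathfrak U)=\sup_k\frac1k\max_{\psi_{RA^k}\ \mathrm{pure}}\ \min_{\mathcal C\in\mathfrak U}I(R\rangle B^k)_{\mathcal C^{\otimes k}(\psi)},$$
where $I(R\rangle B)=S(B)-S(RB)$. This is the quantum capacity of the compound channel $\mathfrak U$ [16].

**Fact 2** (Compound codes [16, 17]). Let $\mathfrak U$ be compact and contain no replacer. There is $c>0$ such that, for all large $m$, any number of bits up to $cm$ can be sent in $m$ uses, by one code, with average error at most $2^{-cm}$ for every $\mathcal C\in\mathfrak U$. If $Q(\mathfrak U)>0$, the same holds for qubits, with entanglement infidelity as the error.

The statement for bits follows from the classical theorem [17] after fixing a spanning set of inputs and an informationally complete measurement. Short messages can be padded with random bits or maximally mixed qubits.

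**Fact 3** (De Finetti theorems [18, 19]). (i) If the states $\sigma_m\in\mathscr D(E^m)$, $m\ge1$, are permutation invariant and consistent under partial trace, then $\sigma_m=\int\sigma^{\otimes m}d\nu(\sigma)$ for a unique probability measure $\nu$. (ii) There is a probability measure $\mu$ such that every permutation-invariant $\sigma\in\mathscr D(E^n)$ satisfies $\sigma\le(n+1)^{d^2}\int\tau^{\otimes n}d\mu(\tau)$.

**Fact 4** (Matrix Chernoff bound [20, Theorem 5.1.1]). For independent random operators $0\le X_j\le I$ in dimension $\Delta$, and every $\theta>0$,
$$\mathbb E\Big\|\sum_jX_j\Big\|\le\frac{e^\theta-1}{\theta}\Big\|\sum_j\mathbb EX_j\Big\|+\frac{\ln\Delta}{\theta}.$$

**Fact 5** (One-shot hashing). Let $\varphi_{RB}$ be a state with $\|\sqrt\varphi\,(I\otimes\sqrt\tau)\|_1^2\le\eta$ for all $\tau\in\mathscr D(B)$. Embed $R$ into $R'Z$ with $\dim R'=q$. Apply a unitary $U$ drawn from a finitely supported 2-design, and measure $Z$ in a fixed basis, with outcome $z$. Then there are decoding channels on $B$, depending on $(U,z)$, such that the average final state has overlap at least $1-\sqrt{\eta q}$ with the maximally entangled state $\Phi_q$.

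Indeed, the hypothesis says that $H_{\max}(R|B)\le\log\eta$. By duality [22], $H_{\min}(R|F)\ge-\log\eta$ for a purifying system $F$. The decoupling theorem [21], whose proof uses only second moments of $U$, shows that $R'Z$ is maximally mixed and independent of $F$ up to expected trace norm $\sqrt{\eta q}$. Uhlmann's theorem supplies the decoders.

## 3 Spoofing and forging

In this section we identify the attacks that defeat every tester without a reference.

**Definition 6.** The pair $(\mathcal N,\mathcal M)$ is *overlapping* if $\mathfrak N_1\cap\mathfrak M_1\ne\emptyset$. It is *blocked* if for every $n$ and $\rho\in\mathscr D(A^n)$ there are $\sigma,\omega\in\mathscr D(E^n)$ with $\mathcal N_\sigma(\rho)=\mathcal M_\omega(\rho)$.

Let $\mathfrak T_k$ be the set of linear maps $T_k:\mathscr L(A^k)\otimes\mathscr L(A^k)\to\mathscr L(B^k)$ such that
$$T_k(\cdot\otimes\rho)\in\mathfrak N_k\quad\text{and}\quad T_k(\rho\otimes\cdot)\in\mathfrak M_k\qquad\text{for all }\rho\in\mathscr D(A^k).\tag{3}$$
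A *spoofing map* is a map $T$ with $T^{\otimes k}\in\mathfrak T_k$ for all $k$. The pair is *spoofable* if it has one.

A channel $\mathcal C\in\mathfrak N_1$ is *forgeable* if, for all $k$ and $\rho\in\mathscr D(A^k)$, the replacer with output $\mathcal C^{\otimes k}(\rho)$ belongs to $\mathfrak M_k$. The forgeable channels form a compact set $\mathfrak F$.

**Remark 7.** Under a spoofing attack the device acts as the same two-port map $T$ under both hypotheses, and only the port occupied by the tester differs. A channel $\mathcal C\in\mathfrak N_1$ is forgeable exactly when $T(x\otimes y)=\operatorname{tr}(y)\,\mathcal C(x)$ is a spoofing map. Spoofing and forging are quantum versions of trans-symmetrizability [9] and of the overwritability of Kosut and Kliewer [12]. Since the jammer knows a description of $\rho$, the map $T$ need not be completely positive.

**Lemma 8** (Repetition). Let $\rho\in\mathscr D(RA^k)$ satisfy $\mathcal N_\sigma(\rho)\neq\mathcal M_\omega(\rho)$ for all $\sigma,\omega$. There are an effect $\Lambda$ and numbers $a<b$ with
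$$\operatorname{tr}[\Lambda\mathcal M_\omega(\rho)]\le a,\qquad \operatorname{tr}[\Lambda\mathcal N_\sigma(\rho)]\ge b\qquad\text{for all }\sigma,\omega.$$
Repeat this test $m$ times and accept if at least $(a+b)m/2$ rounds accept. Then both errors are at most $e^{-m(b-a)^2/2}$.

*Proof.* The two sets of outputs are compact, convex and disjoint. A strictly separating Hermitian operator can be shifted and rescaled to an effect $\Lambda$.

Under $\mathcal M$, its jammer effect satisfies $G\le aI$. The $m$ outcomes can be generated by first measuring each jammer block in an eigenbasis of $G$. Given those results, they are independent Bernoulli variables with means at most $a$, and Hoeffding's inequality applies. The argument under $\mathcal N$ is the same. ∎

In a blocked pair, the jammer's response may depend arbitrarily on $n$ and $\rho$. The next two lemmas remove this freedom.

**Lemma 9** (Bilinearity). If the pair is blocked and not overlapping, then $\mathfrak T_k\ne\emptyset$ for every $k$.

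*Proof.* The pair $(\mathcal N^{\otimes k},\mathcal M^{\otimes k})$ is blocked. It is not overlapping, since discarding all outputs but one would give an overlap for $(\mathcal N,\mathcal M)$. So it suffices to treat $k=1$.

Fix a finite set $\mathcal X\subset\mathscr D(A)$ spanning $\mathscr H(A)$, and an integer $L\ge2$. Consider a block with one channel use for each word $f\in\mathcal X^L$. For $i\in\{1,\dots,L\}$, let $\xi_i$ be the product input that puts the state $f_i$ in position $f$. On $m$ such blocks use
$$\rho_m=\frac1L\sum_{i=1}^L\xi_i^{\otimes m}.$$

The pairs of jammer states that equalize the outputs on $\rho_m$ form a nonempty compact convex set. This set is invariant under permutations of the blocks, and discarding a block maps it into the corresponding set for $m-1$. Symmetrization and a diagonal argument therefore give consistent, permutation-invariant choices for all $m$. By Fact 3(i), there are random block states $\sigma,\omega$ such that
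$$\mathbb E\big[\mathcal N_\sigma(\xi_i)^{\otimes m}\big]=\mathbb E\big[\mathcal M_\omega(\xi_j)^{\otimes m}\big]\qquad\text{for all }m.$$
Here $i$ is uniform and independent of $\sigma$, and $j$ is uniform and independent of $\omega$. By the uniqueness in Fact 3(i), the random states $\mathcal N_\sigma(\xi_i)$ and $\mathcal M_\omega(\xi_j)$ have the same law.

For a block state $\sigma$, let $\sigma_f$ be its marginal at position $f$. Regard $f\mapsto\sigma_f$ as a function of a uniformly random word, with values in Hilbert–Schmidt space. Its orthogonal Efron–Stein decomposition [25] is $\sigma_f=\sum_{S\subseteq\{1,\dots,L\}}\sigma^S(f)$, where $\mathbb E[\sigma_f\mid f_S]=\sum_{S'\subseteq S}\sigma^{S'}(f)$. Put
$$w_i(\sigma)=\sum_{S\ni i,\ |S|\le2}\mathbb E_f\|\sigma^S(f)\|_2^2 .$$
Then $\sum_iw_i(\sigma)\le2\,\mathbb E_f\|\sigma_f\|_2^2\le2$. Hence, for every $\sigma$, at least two thirds of the indices satisfy $w_i(\sigma)\le6/L$.

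The compact sets
$$\{\mathcal N_\sigma(\xi_i):w_i(\sigma)\le6/L\}\quad\text{and}\quad\{\mathcal M_\omega(\xi_j):w_j(\omega)\le6/L\}$$
thus each have probability at least $2/3$ under the common law, so they intersect. Fix $i,j,\sigma,\omega$ giving a common point. Taking marginals,
$$\mathcal N(f_i\otimes\sigma_f)=\mathcal M(f_j\otimes\omega_f)\qquad\text{for all }f.\tag{4}$$

Suppose that $i=j$. Average (4) over words with $f_i=x$. The conditional means of $\sigma_f$ and $\omega_f$ are within $|\mathcal X|\sqrt{6/L}$ of their unconditional means $\bar\sigma$ and $\bar\omega$. So
$$\mathcal N(x\otimes\bar\sigma)=\mathcal M(x\otimes\bar\omega)+O(L^{-1/2})\qquad\text{for all }x\in\mathcal X.$$
If this happened for infinitely many $L$, compactness would give an overlap.

Therefore $i\neq j$ for all large $L$. Average (4) over words with $f_i=x$ and $f_j=y$. The conditional mean of $\sigma_f$ differs from $\sigma_y:=\mathbb E[\sigma_f\mid f_j=y]$ by $\sigma^{\{i\}}+\sigma^{\{i,j\}}$, which has norm at most $|\mathcal X|\sqrt{6/L}$. Likewise, the conditional mean of $\omega_f$ is close to $\omega_x:=\mathbb E[\omega_f\mid f_i=x]$. Letting $L\to\infty$ along a subsequence, we obtain states with
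$$\mathcal N(x\otimes\sigma_y)=\mathcal M(y\otimes\omega_x)\qquad\text{for all }x,y\in\mathcal X.\tag{5}$$

The left side of (5) respects every linear relation among the $x$, and the right side respects every linear relation among the $y$. Their common value therefore extends to a bilinear map $T_{\mathcal X}$, which satisfies (3) for $\rho\in\mathcal X$.

Finally, let $\mathcal X$ increase to a dense set. The maps $T_{\mathcal X}$ are bounded, because their values on a fixed spanning set are states. Any limit point belongs to $\mathfrak T_1$. ∎

**Lemma 10** (Factorization). If $\mathfrak T_k\ne\emptyset$ for every $k$, then the pair is spoofable.

*Proof.* We adapt the extreme-point proof of the de Finetti theorem [18]. A *probe* is a functional $e(T)=\operatorname{tr}[\Lambda T(x\otimes y)]$, where $x,y\in\mathscr D(A)$ and $\Lambda$ is an effect on $B$. For $T_{k+1}\in\mathfrak T_{k+1}$, let $T_{k+1}|e$ be the $k$-site map obtained by applying $e$ at the last site.

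We first show that $T_{k+1}|e$ is a nonnegative multiple of an element of $\mathfrak T_k$. Fix a state $\rho'$ and choose $\sigma$ with $T_{k+1}(\cdot\otimes(\rho'\otimes y))=\mathcal N_\sigma$. If $G$ is the jammer effect of $\Lambda$ for input $x$ under $\mathcal N$, then
$$(T_{k+1}|e)(\cdot\otimes\rho')=\mathcal N^{\otimes k}(\cdot\otimes\sigma'),\qquad\sigma'=\operatorname{tr}_{E_{k+1}}[(I\otimes G)\sigma]\ge0.\tag{6}$$
The analogous formula for $(T_{k+1}|e)(\rho\otimes\cdot)$ holds with $\mathcal M$.

For states $\rho,\rho'$, the first formula shows that $\operatorname{tr}(T_{k+1}|e)(\rho\otimes\rho')$ does not depend on $\rho$. The second shows that it does not depend on $\rho'$. So it is a constant $p\in[0,1]$, and $T_{k+1}|e\in p\,\mathfrak T_k$. When $\Lambda=I$, we have $p=1$, and the two formulas show that the result depends on neither $x$ nor $y$. We call it the *marginal* of $T_{k+1}$.

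Each $\mathfrak T_k$ is compact, convex and invariant under permutations of the sites. Consider the sequences $(T_k)_{k\ge1}$ of permutation-invariant elements $T_k\in\mathfrak T_k$ in which each term is the marginal of the next. They form a compact convex set in the product topology, which is nonempty by symmetrization and a diagonal argument. By the Krein–Milman theorem it has an extreme point $(T_k)$.

Let $e$ be a probe, and let $\bar e$ be the probe with $\Lambda$ replaced by $I-\Lambda$. Then
$$T_k=T_{k+1}|e+T_{k+1}|\bar e.$$
By permutation invariance, the two terms define consistent sequences of weights $e(T_1)$ and $1-e(T_1)$. A term of weight zero vanishes by (6). Extremality now gives $T_{k+1}|e=e(T_1)\,T_k$. Probes span all linear functionals, so $T_{k+1}=T_k\otimes T_1$. Thus $T_1$ is a spoofing map. ∎

**Theorem 11** (Discrimination without a reference). A pair is blocked if and only if it is overlapping or spoofable. In that case $\beta_\epsilon(n,1)=1-\epsilon$ for all $n$ and $\epsilon\in(0,1)$. Otherwise there are $c>0$ and reference-free strategies with both errors at most $2^{-cn}$ for all large $n$.

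*Proof.* An overlapping pair is blocked by memoryless jamming. For a spoofable pair, the jammer can produce $T^{\otimes n}(\rho\otimes\rho)$ under both hypotheses. The converse is Lemmas 9 and 10.

Equal outputs force $\alpha+\beta\ge1$, and $\Lambda=(1-\epsilon)I$ attains equality. If the pair is not blocked, apply Lemma 8. ∎

A map is *tensor-stable positive* if all its tensor powers are positive. It is called *trivial* if it is completely positive, or becomes so after composition with the transposition $\vartheta$. Müller-Hermes, Reeb and Wolf proved that every tensor-stable positive map with qubit domain is trivial [14, Theorem 2].

**Proposition 12** (Semidefinite criterion). Suppose that every tensor-stable positive map with domain $\mathscr L(A)$ is trivial, as holds for $\dim A=2$. Then $T$ is a spoofing map if and only if
$$T(x\otimes y)=\mathcal N(x\otimes\mathcal S(y))=\mathcal M(y\otimes\mathcal S'(x))\qquad\text{for all }x,y,\tag{7}$$
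where each of $\mathcal S,\mathcal S'$ is a channel $A\to E$ or such a channel composed with $\vartheta$. In particular, spoofability is decided by four semidefinite feasibility problems, and nonemptiness of $\mathfrak F$ by two.

*Proof.* Sufficiency holds because $\mathcal S^{\otimes k}$ and $\mathcal S'^{\otimes k}$ preserve states. For necessity we construct $\mathcal S'$; the other map is treated symmetrically.

Let $\Upsilon(\omega)=\mathcal M(\cdot\otimes\omega)$ and $V=\Upsilon(\mathscr H(E))$, and let $\Psi(x)=T(x\otimes\cdot)\in V$. By (3), $\Psi^{\otimes k}$ sends states into $\Upsilon^{\otimes k}(\mathscr D(E^k))$. The cone $\{\Upsilon\Gamma:\Gamma\text{ completely positive}\}$ is closed, because $\Upsilon\Gamma=0$ forces $\operatorname{tr}\circ\,\Gamma=0$ and hence $\Gamma=0$.

Suppose that neither $\Psi$ nor $\Psi\vartheta$ lies in this cone. Separation gives a linear map $\Theta:V\to\mathscr H(A)$ with
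$$\operatorname{Tr}(\Theta\Upsilon\Gamma)\ge0\ \text{ for all completely positive }\Gamma,\qquad\operatorname{Tr}(\Theta\Psi)<0,$$
where $\operatorname{Tr}$ is the trace of a linear map. The completely positive cones are dual to each other under this pairing. So $\Theta\Upsilon$ is completely positive and $\Theta\Psi$ is not. Similarly, there is $\Theta'$ such that $\Theta'\Upsilon$ is completely positive and $\Theta'\Psi\vartheta$ is not.

Put $\mathcal P=\Theta\Psi\oplus\Theta'\Psi$. For every state $\rho$ there is a state $\omega$ with
$$\mathcal P^{\otimes k}(\rho)=(\Theta\Upsilon\oplus\Theta'\Upsilon)^{\otimes k}(\omega)\ge0.$$
Thus $\mathcal P$ is tensor-stable positive and nontrivial, a contradiction. This gives $\mathcal S'$, and taking traces in (7) shows that it is trace preserving. The claim about $\mathfrak F$ follows from Remark 7. ∎

**Remark 13.** If both channels dephase $A$, then $T$ depends only on the diagonals of $x$ and $y$. So (7) holds with measure-and-prepare channels in any dimension, and Theorem 11 recovers the criterion of [8, 9].

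In general, tensor-stable positivity cannot be avoided. Let $\mathcal P:\mathscr L(A)\to\mathscr L(E)$ be positive and trace preserving, and let $\mathcal J$ be an informationally complete measurement channel on $E$. On states, set $\mathcal N(x\otimes\sigma)=\mathcal J\mathcal P(x)$ and $\mathcal M(x\otimes\omega)=\mathcal J(\omega)$. Since $\mathcal J^{\otimes k}$ is injective, $\mathcal J\mathcal P$ is forgeable exactly when $\mathcal P$ is tensor-stable positive.

## 4 Channel discrimination with a bounded reference

We begin with the limits imposed by forging. For a classical key, the corresponding bound is Simmons' impersonation bound [13].

**Lemma 14** (Converse bounds). Suppose that $\mathfrak F\ne\emptyset$. For all $n$, $K$ and $\epsilon\in(0,1)$,
$$\beta_\epsilon(n,K)\ge\frac{(1-\epsilon)^2}{16K^2}.\tag{8}$$
If also $Q(\mathfrak F)=0$ and $\epsilon<1/2$, then $\beta_\epsilon(n,K)\ge a_\epsilon/K$, where $a_\epsilon>0$ depends only on $\epsilon$.

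*Proof.* Fix a strategy with errors $\alpha\le\epsilon$ and $\beta$. For $\mathcal C\in\mathfrak F$, put $\varrho=\mathcal C^{\otimes n}(\rho_{RA^n})$, and abbreviate $B^n$ to $B$. The jammer can produce $\varrho$ under $\mathcal N$. By forging $\mathcal C^{\otimes n}(\rho_{A^n})$, it can produce $\varrho_R\otimes\varrho_B$ under $\mathcal M$. Hence
$$p:=\operatorname{tr}[\Lambda\varrho]\ge1-\epsilon,\qquad\operatorname{tr}[\Lambda(\varrho_R\otimes\varrho_B)]\le\beta.$$
For $\delta>0$, let $\Pi$ project onto the eigenvalues of $\varrho_R$ that are at least $\delta/K$. Then
$$\operatorname{tr}[(I-\Pi)\varrho_R]\le\delta,\qquad\operatorname{tr}[\Lambda(\Pi\otimes\varrho_B)]\le K\beta/\delta.\tag{9}$$
Since $\varrho\le K\,I_R\otimes\varrho_B$, the triangle inequality gives
$$\sqrt{1-\epsilon}-\sqrt\delta\le\sqrt{\operatorname{tr}[\Lambda\Pi\varrho\Pi]}\le\sqrt{K^2\beta/\delta}.$$
Taking $\delta=(1-\epsilon)/4$ proves (8).

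Now let $\epsilon<1/2$. Choose $\delta>0$ and an integer $q$ such that
$$u:=\sqrt{1-\epsilon}-3\sqrt\delta>1/\sqrt2,\qquad(2u^2-1)\log q\ge2.$$
Set $a_\epsilon=\delta^4/(4q)$ and $\eta=a_\epsilon/\delta^2$. We assume that $K\beta\le a_\epsilon$ and prove that $Q(\mathfrak F)>0$.

Let $Y=\operatorname{tr}_R[\Pi\Lambda\Pi]$, and let $P$ project onto its eigenvalues at most $\eta$. By (9) and Markov's inequality, $\operatorname{tr}[(I-P)\varrho_B]\le\delta$. Purify $\varrho$ to a vector $\psi$, and put $\phi=P\Pi\Lambda\psi$. We have $\|\psi-\Pi P\psi\|\le2\sqrt\delta$ and $\|\phi\|\le\|\Lambda\psi\|\le\sqrt p$. Therefore
$$|\langle\psi|\phi\rangle|\ge\sqrt p\,(\sqrt p-2\sqrt\delta)\ge\tfrac12.$$
In particular $\|\phi\|\ge1/2$, and the unit vector $\hat\phi=\phi/\|\phi\|$ satisfies
$$|\langle\psi|\hat\phi\rangle|\ge\sqrt{1-\epsilon}-2\sqrt\delta.\tag{10}$$

The $RB$ marginal of $\phi$ is $WW^\dagger$ with $W=P\Pi\Lambda\sqrt\varrho$. For every state $\tau_B$,
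$$\|(I\otimes\sqrt\tau)W\|_1^2\le\|(I\otimes\sqrt\tau)P\Pi\sqrt\Lambda\|_2^2\,\|\sqrt\Lambda\sqrt\varrho\|_2^2\le\operatorname{tr}[\tau PYP]\le\eta.$$
So Fact 5 applies to the marginal of $\hat\phi$ with parameter $4\eta$. Let $\Xi$ be the effect on $RB$ that describes running that protocol and projecting onto $\Phi_q$. Then $\langle\hat\phi|(I-\Xi)|\hat\phi\rangle\le\sqrt{4\eta q}=\delta$. Splitting $I=\Xi+(I-\Xi)$ and using Cauchy–Schwarz,
$$|\langle\psi|\hat\phi\rangle|\le\sqrt{\operatorname{tr}[\Xi\varrho]}+\sqrt\delta.$$
By (10), the same protocol applied to $\varrho$ has overlap at least $u^2$ with $\Phi_q$.

Coherent information is convex in the state. Twirling to an isotropic state therefore shows that the final state has coherent information at least $(2u^2-1)\log q-1\ge1$.

The measurement in Fact 5 acts only on $R$ and does not depend on $\mathcal C$. It turns $\rho_{RA^n}$ into a finite ensemble of inputs $\rho^{U,z}_{R'A^n}$ that is the same for all $\mathcal C$. Convexity and data processing give
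$$\mathbb E_{U,z}\,I(R'\rangle B^n)_{\mathcal C^{\otimes n}(\rho^{U,z})}\ge1\qquad\text{for every }\mathcal C\in\mathfrak F.$$
By convexity again, we may refine the ensemble into pure states. Each term is at most $\log q$ in absolute value, so we may make the weights rational and keep the bound $1/2$. The tensor product of these pure states, taken in these proportions, has coherent information at least $1/2$ for every $\mathcal C\in\mathfrak F$. Hence $Q(\mathfrak F)>0$. ∎

For achievability, we first assume that the jammer is memoryless under $\mathcal N$. Type-II errors are always taken against arbitrary jammers, as in (1).

**Lemma 15** (Unforgeable channels). Let the pair be non-overlapping, and let $\mathfrak V\subseteq\mathfrak N_1\setminus\mathfrak F$ be compact. There is $c>0$ such that, for all large $n$, some reference-free strategy has type-II error at most $2^{-cn}$ and rejects each $\mathcal C^{\otimes n}$, $\mathcal C\in\mathfrak V$, with probability at most $2^{-cn}$.

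*Proof.* Fix $\mathcal C\in\mathfrak V$. The pair $(\mathcal C\circ\operatorname{tr}_E,\mathcal M)$ is not overlapping. Its only possible spoofing map is $x\otimes y\mapsto\operatorname{tr}(y)\mathcal C(x)$, which is excluded because $\mathcal C\notin\mathfrak F$. By Theorem 11, this pair is not blocked.

Lemma 8 thus gives $k,\rho,\Lambda$ and $a<b$ for this pair. After decreasing $b$ slightly, the inequality $\operatorname{tr}[\Lambda\mathcal C'^{\otimes k}(\rho)]\ge b$ holds for all $\mathcal C'$ near $\mathcal C$. Finitely many such neighbourhoods cover $\mathfrak V$. Run their repeated tests on disjoint blocks of length proportional to $n$, and accept if any of them accepts. A union bound controls the type-II error. ∎

For forgeable channels, it is natural to transmit half of a maximally entangled state and check that it arrives. This can fail, because the jammer may also be able to relay the input under $\mathcal M$. The next construction catches relaying and forging together. Its random mask is in the spirit of non-malleable codes [15].

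**Lemma 16** (Masked reference). Let the pair be non-overlapping, and let $\mathfrak U\subseteq\mathfrak N_1$ be nonempty, compact and free of replacers. Let $\gamma\in\{1,2\}$, with $Q(\mathfrak U)>0$ if $\gamma=2$. There is $c>0$ such that, for all large $n$ and all powers of two $K\le2^{cn}$, some strategy with $\dim R=K$ satisfies
$$\beta\le7K^{-\gamma}+2^{-cn}$$
and rejects each $\mathcal C^{\otimes n}$, $\mathcal C\in\mathfrak U$, with probability at most $2^{-cn}$. For $\gamma=1$ the reference is classical.

*Proof.* We use three blocks, of lengths $m$, $\ell$ and $m$, where $m=\lfloor n/3\rfloor$ and $\ell\le m$ is chosen below.

*A seeded test.* Fix a list $\mathcal X$ of states spanning $\mathscr H(A)$, whose size is a power of two and at least $2$. Since the pair is not overlapping, Lemma 8 applies to a uniformly random input from $\mathcal X$ with a classical record of the choice. This gives $c_1>0$ and, for each seed $s\in\mathcal X^\ell$, a product input $\xi_s$ and an effect $\Lambda_s$ such that
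$$\mathbb E_s\operatorname{tr}[(I-\Lambda_s)\mathcal N_\sigma(\xi_s)]\le2^{-c_1\ell},\qquad\mathbb E_s\operatorname{tr}[\Lambda_s\mathcal M_\omega(\xi_s)]\le2^{-c_1\ell}\tag{11}$$
for all $\sigma,\omega\in\mathscr D(E^\ell)$. Let $c_2\le1$ be a constant from Fact 2. Take $\ell=\lfloor c_2m/\log|\mathcal X|\rfloor$, and let $L=|\mathcal X|^\ell$ be the number of seeds.

*A tag.* We define inputs and checks on $m$ uses, indexed by a set $\mathcal G$ of $K^\gamma$ masks. They use the codes of Fact 2.

- If $\gamma=1$, the reference holds a uniform $\kappa\in\mathbb Z_K$. Mask $g$ encodes $\kappa+g$. Check $g'$ tests whether the decoded value is $\kappa+g'$.
- If $\gamma=2$, mask $g$ prepares the generalized Bell state $\Phi^{(g)}$, keeps one half in $R$ and encodes the other. Check $g'$ decodes and projects onto $\Phi^{(g')}$.

For $\mathcal C\in\mathfrak U$, mask $g$ passes check $g$ with probability at least $1-2^{-c_2m}$. In the quantum case this holds because the Bell states differ by unitaries on $R$.

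Let $H_{g,g'}$ be the jammer effect under $\mathcal M$ of passing check $g'$ with mask $g$. Averaging over $g$ leaves $R$ maximally mixed and independent of the channel input. Hence
$$\mathbb E_gH_{g,g'}=K^{-\gamma}I\qquad\text{for every }g'.\tag{12}$$

*The strategy.* Fix a function $h:\mathcal X^\ell\to\mathcal G$, known to the jammer. The tester draws a uniform seed $s$ and keeps no record of it. It sends a codeword for $s$ in the first block, $\xi_s$ in the second, and the tag with mask $h(s)$ in the third.

The measurement decodes a seed $t$ from the first block. It accepts if the second block passes $\Lambda_t$ and the third passes check $h(t)$. For $\mathcal C\in\mathfrak U$ and every $h$, the rejection probability is at most $2\cdot2^{-c_2m}+2^{-c_1\ell}$.

*The type-II error.* Acceptance with $t=s$ has probability at most $2^{-c_1\ell}$, by (11) applied to the jammer's marginal on the second block.

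Let $P_{s,t}$ be the jammer effect of decoding $t$ when $s$ is sent, so that $\sum_tP_{s,t}=I$. Acceptance with $t\ne s$ has probability at most $\|G_h\|$, where
$$G_h=\frac1L\sum_{s\ne t}P_{s,t}\otimes H_{h(s),h(t)}.$$

Choose the values of $h$ independently and uniformly. Let $\mathcal I$ be an independent random set containing each seed independently with probability $1/2$. Then
$$G_h=\frac4L\,\mathbb E_{\mathcal I}\sum_{s\in\mathcal I}X_s,\qquad X_s=\sum_{t\notin\mathcal I}P_{s,t}\otimes H_{h(s),h(t)}.$$
Condition on $\mathcal I$ and on the values of $h$ outside $\mathcal I$. The operators $X_s$, $s\in\mathcal I$, are then independent and satisfy $0\le X_s\le I$. By (12), $\mathbb EX_s\le K^{-\gamma}I$. Convexity of the norm and Fact 4 with $\theta=1$ give
$$\mathbb E_h\|G_h\|\le4(e-1)K^{-\gamma}+\frac{4n\ln d}{L}.$$
Fix an $h$ that meets this bound. Since $4(e-1)<7$ and $L$ grows exponentially in $n$, the lemma follows. ∎

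The last ingredient combines the permutation and sampling argument of [6] with the observation of [7] that $O(1/\epsilon)$ samples suffice when errors are exponentially small.

**Lemma 17** (Robustification). Let $c>0$, $\epsilon\in(0,1)$ and $J=\lceil(1+2c^{-1}\log d)/\epsilon\rceil$. Suppose that a strategy rejects every $\mathcal C^{\otimes n}$, $\mathcal C\in\mathfrak N_1$, with probability at most $2^{-cn}$. If $n$ is large in terms of $c,d,\epsilon$, then adding a classical reference of dimension $J$ achieves $\alpha\le\epsilon$ without increasing $\beta$.

*Proof.* Let $G$ be the jammer effect of rejection under $\mathcal N$. Permuting the channel uses by $\pi$ changes it to $G_\pi=\pi G\pi^\dagger$ and leaves $\beta$ unchanged. By Fact 3(ii),
$$\|\mathbb E_\pi G_\pi\|\le(n+1)^{d^2}2^{-cn}.$$
Draw $J$ independent uniform permutations, and apply Fact 4 with $\theta=(cn\ln2)/2$. This gives
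$$\mathbb E\Big\|\sum_{j=1}^JG_{\pi_j}\Big\|\le o(1)+\frac{2\log d}{c}\le\epsilon J$$
for large $n$. Fix a list that meets this bound. Use a uniformly random permutation from it, and store its index in the reference. ∎

**Theorem 18** (Four regimes). For every pair $\mathcal N,\mathcal M\in\mathrm{CPTP}(AE:B)$ there are constants $c,C>0$ such that the following holds for every $\epsilon\in(0,1/2)$.

1. If the pair is overlapping, then $\beta_\epsilon(n,K)=1-\epsilon$ for all $n$ and $K$.
2. Suppose that it is not overlapping and $\mathfrak F\ne\emptyset$. Put $\gamma=1$ if $Q(\mathfrak F)=0$, and $\gamma=2$ otherwise. There are $b_\epsilon>0$ and $n_0(\epsilon)$ such that, for all $K\ge1$ and $n\ge n_0(\epsilon)$,
$$\frac{b_\epsilon}{K^\gamma}\le\beta_\epsilon(n,K)\le\frac{C}{(\epsilon K)^\gamma}+2^{-cn}.\tag{13}$$
The lower bound holds for every $n$. In particular, $\beta_\epsilon(K)=\Theta(K^{-\gamma})$.
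3. If it is not overlapping and $\mathfrak F=\emptyset$, then $\beta_\epsilon(n,K)\le2^{-cn}$ for all $K\ge C/\epsilon$ and all large $n$. In particular, $\beta_\epsilon(K)=0$ for these $K$.

*Proof.* In case 1 the jammer induces identical channels, so the outputs agree even with a reference. Case 3 follows from Lemma 15 with $\mathfrak V=\mathfrak N_1$, and Lemma 17. The lower bound in (13) is Lemma 14.

For the upper bound, note that $\mathfrak F$ contains no replacer. A forgeable replacer would itself belong to $\mathfrak M_1$, giving an overlap. Choose a closed neighbourhood $\mathfrak U$ of $\mathfrak F$ in $\mathfrak N_1$ that contains no replacer. If $Q(\mathfrak F)>0$, continuity of the coherent information at a fixed input lets us also require $Q(\mathfrak U)>0$. The closure $\mathfrak V$ of $\mathfrak N_1\setminus\mathfrak U$ is compact and disjoint from $\mathfrak F$.

Run the strategy of Lemma 15 for $\mathfrak V$ on half of the uses, and that of Lemma 16 for $\mathfrak U$ on the other half. Accept if either accepts. For some $c'>0$, all large $n$ and all powers of two $K'\le2^{c'n}$, this gives a strategy with reference dimension $K'$ and
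$$\beta\le7K'^{-\gamma}+2^{-c'n}.$$
It rejects every $\mathcal C^{\otimes n}$, $\mathcal C\in\mathfrak N_1$, with probability at most $2^{-c'n}$.

Lemma 17 then gives $\alpha\le\epsilon$ with reference dimension $JK'$, where $J=O(1/\epsilon)$. If $K\ge J$, take $K'$ to be the largest power of two not exceeding $\min\{K/J,2^{c'n}\}$. This proves (13) for suitable $C$ and $c<c'$. If $K<J$, the upper bound is trivial once $C$ is large enough. ∎

**Theorem 19** (Stein's lemma at small reference rates). Let the pair be non-overlapping with $\mathfrak F\ne\emptyset$. There is $r_0>0$ such that, for all $r\in[0,r_0]$ and $\epsilon\in(0,1/2)$,
$$\lim_{n\to\infty}-\frac1n\log\beta_\epsilon(n,2^{nr})=\begin{cases}r&\text{if }Q(\mathfrak F)=0,\\2r&\text{if }Q(\mathfrak F)>0.\end{cases}$$
For every $r\ge0$, the right side bounds the limit superior from above. For an overlapping pair the limit is $0$ at every rate. For a non-overlapping pair with $\mathfrak F=\emptyset$, the limit inferior is at least a positive constant independent of $r>0$.

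*Proof.* Put $K=2^{nr}$ in Theorem 18 and take $r_0=c/2$. ∎

**Remark 20.** The following cases illustrate the classification.

(a) *Verification against arbitrary junk.* Let $\mathcal N$ apply a fixed channel $\mathcal C$ that is not a replacer, and let $\mathcal M$ output the jammer's system $E\cong B$. Then $\mathfrak F=\{\mathcal C\}$. The error is $\Theta(1/K^2)$ if $\mathcal C$ has positive quantum capacity, and $\Theta(1/K)$ otherwise.

(b) *Nearly perfect relaying.* Let $\mathcal N$ be the identity on a qubit. Under $\mathcal M$, let the jammer choose at each use between substituting its own qubit and relaying the input with depolarizing probability $p>0$. Checking $\log K$ Bell pairs directly gives $\beta\ge(1-3p/4)^{\log K}$, an arbitrarily small power of $1/K$. The optimum is nevertheless $\Theta(1/K^2)$ for every $p>0$.

(c) *A jump at zero rate.* Let $\dim A=\dim E\ge2$, $\mathcal N(x\otimes\sigma)=x\otimes\sigma$ and $\mathcal M(x\otimes\omega)=\omega\otimes x$, the quantum version of an example in [9]. This pair is spoofable and non-overlapping, with $\mathfrak F=\emptyset$. It cannot be distinguished at all without a reference, but a constant-size reference gives a positive exponent.

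(d) *Classical references.* If $R$ must be classical, then $\varrho\le I_R\otimes\varrho_B$ in the proof of (8), which gives $\beta\ge(1-\epsilon)^2/(16K)$. With Lemma 16 for $\gamma=1$, the optimal error is $\Theta(1/K)$ throughout case 2. At small rates, a reference qubit is therefore worth exactly one or exactly two secret bits.

(e) *The range of $\epsilon$.* The threshold $1/2$ cannot be raised. In (a), take the erasure channel with erasure probability $1/2$. Its quantum capacity is zero, but for every $\epsilon>1/2$ enough uses transmit entanglement of any dimension with infidelity at most $\epsilon$ [23]. Projecting onto the maximally entangled state then gives $\beta=1/K^2$. The same threshold appears in the pretty strong converse of Morgan and Winter [24].

## 5 Conclusion and Discussion

For finite-dimensional channels, parallel strategies and fixed type-I error in $(0,1/2)$, we have determined the optimal type-II error as a function of the reference dimension, up to constant factors. Only four behaviours occur. When the reference is the bottleneck, its value depends only on whether the forgeable channels can jointly carry quantum information.

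**Larger rates.** Theorem 19 gives the exact exponent only on an initial interval, and our compactness arguments give no explicit $r_0$. Appendix A covers all rates, but with a regularized formula. We have not evaluated that formula beyond $r_0$, nor for non-overlapping pairs with $\mathfrak F=\emptyset$.

**Deciding the regime.** The classification is not an algorithm in general. By Remarks 13 and 20(a), deciding the regime includes deciding tensor-stable positivity and positivity of the quantum capacity. Proposition 12 removes the first difficulty for qubit inputs.

**Sequential strategies.** Lemma 16 uses the fact that the jammer does not learn the seed. A sequential jammer with access to the environment, as proposed in [1], may learn it. We do not know whether other powers of $K$ occur in that model.

## A Stein's lemma at every reference rate

The proof in [1] makes the tester's input permutation invariant, which can enlarge the reference. We replace that step by the standard device of pinching with respect to a binned spectrum. Let $D$ be the Umegaki relative entropy and $D_{\rm M}$ its measured version. For fixed $r\ge0$, put
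$$d_n=\sup_{\rho_{RA^n}:\ \dim R\le2^{nr}}\ \inf_{\sigma,\omega\in\mathscr D(E^n)}D\big(\mathcal N_\sigma(\rho)\,\big\|\,\mathcal M_\omega(\rho)\big).$$

**Proposition 21.** The limit of $d_n/n$ exists in $[0,\infty]$, and
$$\lim_{\epsilon\to0^+}\liminf_{n\to\infty}-\frac1n\log\beta_\epsilon(n,2^{nr})=\lim_{n\to\infty}\frac{d_n}{n}.$$
The same holds with $\limsup$. For $r\ge\log\dim A$ this recovers [1, Theorem 19].

*Proof.* Data processing gives
$$-\log\beta_\epsilon(n,2^{nr})\le\frac{d_n+1}{1-\epsilon}.\tag{14}$$

Next we show that any two states $\varrho,\varsigma$ in dimension at most $\Delta$, where $\Delta\ge2$, satisfy
$$D_{\rm M}(\varrho\|\varsigma)\ge g_\Delta\big(D(\varrho\|\varsigma)\big),\qquad g_\Delta(t)=t-1-\log\big(e(1+t+\log\Delta)\big).\tag{15}$$
The function $g_\Delta$ is increasing, and we set $g_\Delta(\infty)=\infty$. If $D$ is infinite, so is $D_{\rm M}$.

Otherwise, let $\Pi_j$ project onto the eigenvalues of $\varsigma$ in $(2^{-j-1},2^{-j}]$, for $j\ge0$. Put $p_j=\operatorname{tr}[\Pi_j\varrho]$ and $\mu=\sum_jjp_j$. Then $\mu\le D(\varrho\|\varsigma)+S(\varrho)\le\mu+1$. Measuring each block in an eigenbasis of $\Pi_j\varrho\Pi_j$ gives
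$$D_{\rm M}(\varrho\|\varsigma)\ge\mu-S\Big(\sum_j\Pi_j\varrho\Pi_j\Big)\ge\mu-S(\varrho)-H(p).$$
A distribution on the nonnegative integers with mean $\mu$ has entropy at most $\log(e(1+\mu))$. This proves (15).

Now fix an admissible input $\rho$ on $k$ uses and repeat it, which keeps the reference rate at most $r$. The resulting problem has a jammer input only. By [1, Remark 14, Lemma 17 and Theorem 19], its exponent per block is at least $\inf_{\sigma,\omega}D_{\rm M}(\mathcal N_\sigma(\rho)\|\mathcal M_\omega(\rho))$. Apply (15) with $\log\Delta=O(k)$, optimize over $\rho$, and let $k\to\infty$. For every $\epsilon\in(0,1)$ we obtain
$$\liminf_{n\to\infty}-\frac1n\log\beta_\epsilon(n,2^{nr})\ge\limsup_{k\to\infty}\frac{d_k}{k}.$$
Combining this with (14) and letting $\epsilon\to0$ proves both claims. ∎
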